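# Mild context-sensitivity as the limit of efficient learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Parallel multiple context-free grammars (PMCFGs) extend the mildly context-sensitive multiple context-free grammars (MCFGs) with copying. Clark and Yoshinaka brought them within reach of distributional learning, and asked for a learnable feature calculus to accompany them. We determine exactly when one basic calculus, that of finite-state constraints, can be learned in polynomial time with membership and equivalence queries. For a PMCFG with an open lexicon, this is possible if and only if some MCFG generates the same language. The same boundary appears when no formalism is assumed: a language closed under substitution of words admits learning with a fixed exponent if and only if its constructions have MCFGs of bounded dimension and rank. For an arbitrary unambiguous PMCFG, the criterion is that unboundedly copied material takes only polynomially many values. The usual fragments of Old Georgian and of Chinese number names satisfy this criterion, while Yoruba relative clauses and unbounded scrambling are on the hard side. The negative results assume a local pseudorandom generator, and hold for every representation of hypotheses.

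**Keywords** Mildly context-sensitive · Grammatical inference · Copying · Treewidth

## 1 Introduction and motivation

The dependencies found in natural languages are almost all of a limited kind. They can be produced by building a sentence out of phrases with few gaps, using each phrase once. This is the idea behind mild context-sensitivity (Joshi et al. 1991), and MCFGs are its standard formalisation (Seki et al. 1991). Efficient parsing does not by itself explain the limit, since many languages beyond it can be recognised in linear time. One may ask whether efficient learning does.

The work of Clark and Yoshinaka (2014) suggests that it does not. Their distributional algorithm identifies a large class of PMCFGs in the limit, including grammars for several non-semilinear constructions. However, they bound the time of each update, rather than the total cost of learning. They also note that a realistic grammar needs features to describe its many categories compactly, and they leave open the problem of finding a feature calculus that can be learned.

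We study this problem for finite-state constraints. A background grammar says how phrases are combined and copied, and an unknown automaton says which of the resulting sentences are acceptable. The automaton may check agreement, harmony or the order of affixes, and its states are hidden. When the background allows every string, this is the problem solved by Angluin (1987). We ask over which backgrounds her theorem survives.

In this paper we give complete answers in three settings. Theorem 1 concerns arbitrary languages whose words can be freely replaced by new words, and derives MCFGs from learnability alone. Theorem 2 shows that a PMCFG with an open lexicon supports efficient learning exactly when its copying can be eliminated. Theorem 3 drops the open lexicon and classifies all unambiguous PMCFGs. In each case the constraints can be learned precisely when the constrained languages have small MCFGs, in a sense that the theorem specifies.

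Section 2 gives examples and Sect. 3 the definitions. We explain the ideas informally in Sect. 4, present the algorithm in Sect. 5 and the lower bounds in Sect. 6, and combine them in Sect. 7.

## 2 Language theory and linguistics

The fragments below are idealisations, and we take no position on the data behind them. The grammars in Sects. 2.2 and 2.3 are those of Clark and Yoshinaka (2014).

### 2.1 Cross-serial dependencies and scrambling

A dependency between two words can be represented by giving them the same index (Becker et al. 1992). We write indices as binary strings, each followed by a category label. Cross-serial clauses then have the form
$$w_1\mathtt N\cdots w_j\mathtt N\;w_1\mathtt V\cdots w_j\mathtt V .$$
In the *scrambling language* the nouns may come in any order. In both languages each dependency involves just two positions.

### 2.2 Case-stacking and number names

The Old Georgian fragment repeats a growing sequence of genitive suffixes:
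$$S(x_1x_2\mathtt v) \mathrel{:-} A(x_1,x_2);\qquad A(x_1x_2\mathtt n,\,x_2\mathtt g)\mathrel{:-}A(x_1,x_2);\qquad A(\mathtt n,\lambda)\mathrel{:-}.$$
The fragment of Chinese number names has the rules
$$S(\mathtt ax_1x_2)\mathrel{:-}A(x_1,x_2);\qquad A(\mathtt bx_1,x_2)\mathrel{:-}A(x_1,x_2);$$
$$A(\mathtt bx_1,\mathtt ax_1x_2)\mathrel{:-}A(x_1,x_2);\qquad A(\lambda,\lambda)\mathrel{:-}.$$

### 2.3 Yoruba

Yoruba relative clauses copy a noun phrase that may itself contain a relative clause (Kobele 2006). Write $\langle u,u'\rangle=\mathtt v\,u\,\mathtt t\,u'\,\mathtt r\,u$. The noun phrases of the fragment form the least set that contains $\mathtt n$ and is closed under this operation. A sentence is a noun phrase followed by a finite verb $\mathtt f$.

## 3 Preliminaries

The empty string is $\lambda$, and $[N]=\{1,\dots,N\}$. A *pattern* is a string of letters and variables, and $\gamma[\mathbf v]$ is the result of substituting the tuple $\mathbf v$ for the variables of $\gamma$. The length $|\mathbf v|$ of a tuple is the sum of the lengths of its components. We use the same symbol for a deterministic finite automaton (DFA) and its language.

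### 3.1 Parallel multiple context-free grammars

A PMCFG $G$ has nonterminals, each with a *dimension*, a start symbol $S$ of dimension 1, and rules
$$\rho:\quad A(\alpha_1,\dots,\alpha_{\dim A})\mathrel{:-}A_1(\mathbf x_1),\dots,A_l(\mathbf x_l).$$
The variables on the right are distinct, and are exactly those occurring in the patterns $\alpha_i$. If each $A_j$ derives $\mathbf v_j$, then $A$ derives the tuple $\rho(\mathbf v_1,\dots,\mathbf v_l)$ obtained by substitution. The tuples derived from $A$ form $\mathcal L(G,A)$, and $\mathcal L(G)=\mathcal L(G,S)$. We write $\|G\|$ for the total length of the rules and discard useless nonterminals. We allow dimension 0, which could be replaced by one component that is always empty.

The grammar is an MCFG if no variable occurs twice on the left of a rule. We write $\mathbb M(p,q)$ for the MCFGs with all dimensions at most $p$ and with *rank* $l\le q$ in every rule. It is *unambiguous* if each sentence has only one derivation tree.

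We use two standard facts (Seki et al. 1991). PMCFGs of fixed dimension and rank can be parsed in polynomial time. For fixed $p,q\ge1$, intersecting $G\in\mathbb M(p,q)$ with an $n$-state DFA gives a grammar in $\mathbb M(p,q)$ of size polynomial in $\|G\|$ and $n$.

Replace the tuple at an $A$-node in the derivation of a sentence by variables. The resulting pattern is a *context of $A$*. If $\gamma$ is a context of $A$ and $\rho$ is as above, then $\gamma[\rho(\mathbf v_1,\dots,\mathbf x_j,\dots,\mathbf v_l)]$ is a context of $A_j$, for any derivable tuples in the other places.

Copying can be eliminated when each component either is copied boundedly often or has few possible values. For a number $b\ge1$ and a finite set $H$ of strings, a *$(b,H)$-marking* of a derivation marks some components of its non-root nodes so that:

- each marked component has its value in $H$, and is built from letters and marked components only;
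- each unmarked component occurs at most $b$ times in the context of its node.

**Lemma 1** *Fix $G$ and $b$. From $H$ one can construct in polynomial time an MCFG $G_H$, of dimension and rank independent of $H$, whose derivations are the $(b,H)$-marked derivations of $G$, with the same sentences as yields.*

*Proof* A nonterminal of $G_H$ is a nonterminal of $G$ in which each component is annotated with either a value in $H$ (if marked) or a multiplicity in $[b]$. The start symbol is $S$ with multiplicity 1.

Take a rule of $G$ with annotations such that each marked component of the head contains only marked variables and evaluates to its stated value. Delete these components. Write each remaining component as many times as its multiplicity, and replace marked variables by their values. Keep the rule if every unmarked variable now occurs exactly as often as its multiplicity, and rename these occurrences apart.

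By induction from the leaves, an annotated nonterminal derives the unmarked components of the original tuple, each repeated according to its multiplicity. By induction from the root, the multiplicities are the numbers of occurrences in the context. There are polynomially many annotated rules. □

### 3.2 Constructions and open languages

Fix a finite set $\Theta$ of separators, which stand for category labels and function words. A *word* is a string over $\{0,1\}$. A sentence with $N\ge1$ words has the form $w_1\theta_1\cdots w_N\theta_N$, with $\theta_j\in\Theta$. A set $B$ of sentences is *open* if it is closed under replacing every $w_j$ by $\sigma(w_j)$, for any map $\sigma$ from words to words. Thus $B$ may require two words to be the same, but it generalises to new words. We write $B_N$ for its sentences with $N$ words.

A *construction* is a pattern $\pi=y_1\theta_1\cdots y_N\theta_N$, whose variables $y_j$ need not be distinct. Substituting words for the variables gives its language $L_\pi$. We call $\pi$ *maximal* in $B$ if $L_\pi\subseteq B$, and this fails for every construction obtained by properly refining the partition of positions into variables. Each sentence of an open $B$ determines a construction with $L_\pi\subseteq B$, by taking one variable for each distinct word. Hence $B_N$ is a finite union of languages of maximal constructions.

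A *bracketing* of $\pi$ is a binary tree whose leaves are its distinct variables. Each node determines the set $Z\subseteq[N]$ of positions of the variables below it. The *blocks* of $Z$ are its maximal intervals. The *dimension* of $\pi$ is the least $p$ such that every variable occurs at most $p$ times and, in some bracketing, every node has at most $p$ blocks.

The *graph* of $\pi$ has vertex set $[N]$, and joins positions that are consecutive or carry the same variable. A *$t$-web* consists of connected sets $X_1,\dots,X_t$ in this graph and positions $z_1<\dots<z_t$ with $z_a\in X_a$. We require that any two of the sets meet, and that no position lies in three of them.

**Lemma 2** *If the graph of $\pi$ has a $t\times t$ grid minor, then $\pi$ has a $t$-web. For each $t$, this holds for all constructions of sufficiently large dimension.*

*Proof* Let $X_a$ be the union of the branch sets in row $a$ and column $a$. Choose $z_a$ in the branch set $(a,a)$, and renumber so that the $z_a$ increase. This is a $t$-web.

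Graphs without a $t\times t$ grid minor have treewidth bounded by a function of $t$ (Robertson and Seymour 1986). It therefore suffices to show that treewidth $w$ implies dimension at most $w+2$.

The positions of a variable form a clique, so they lie in one bag and number at most $w+1$. Attach a new leaf to the tree decomposition for each variable, with its positions as the bag. Root the decomposition at an old node and make it binary by duplicating bags. For a node $u$, let $Z_u$ consist of the positions in new leaves at or below $u$. The nonempty sets $Z_u$ form a bracketing.

Suppose $j<N$ ends a block of $Z_u$. Then $j$ occurs in the subtree of $u$, while $j+1$ occurs outside it. Some bag contains both, so one of them lies in the bag of $u$. Different blocks give different members of that bag. Thus $Z_u$ has at most $w+2$ blocks. □

## 4 Intuition

An automaton with $n$ states enters and leaves a phrase with $p$ components just $p$ times. The distribution of the phrase is therefore a linear combination of at most $n^{2p}$ basic distributions. A learner can find enough contexts to tell these combinations apart, and can use the contexts as features.

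Copying lets the automaton read the same material several times, so that it can compute a pseudorandom function. Normally a learner would defeat this by changing one copy at a time. Here the background rejects all such queries.

Two difficulties stand between this observation and an exact boundary. First, the number of copies may grow very slowly with the length of the sentence. We therefore show that a constant number of readings already defeats any given polynomial. Secondly, as in scrambling, no word need occur more than twice. In that case the automaton makes its own copies: it compares neighbouring words, while the dependencies carry values to distant positions. A web is what allows it to do this while remembering only a few values at a time.

## 5 Learning target and algorithm

**Definition 1** A *regular restriction* of a language $B$ is a language $B\cap R$, where $R$ is a DFA. A *finite-state restriction* of a PMCFG $G$ is given by a DFA $R$ and a deterministic bottom-up tree automaton $T$, which reads derivation trees labelled by rules. It consists of the strings in $R$ that have a derivation accepted by $T$. The *size* $n$ of a restriction is its total number of states.

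**Definition 2** Component $i$ of a nonterminal $A$ is *heavy* if the number of occurrences of $x_i$ in contexts of $A$ is unbounded. The grammar $G$ is *tame* if, for every heavy component, the cardinality of
$$\{v_i\mid \mathbf v\in\mathcal L(G,A),\ |\mathbf v|\le m\}$$
is bounded by a polynomial in $m$.

### 5.1 Linguistic examples

Cross-serial constructions have dimension 2. For scrambling, take a $t\times t$ array of variables, and list it by rows on the nouns and by columns on the verbs. This construction is maximal, since splitting a variable leaves an index unmatched. Contracting the two positions of each variable exhibits a $t\times t$ grid minor.

Every MCFG is tame. The grammars of Sect. 2.2 are unambiguous and tame, since their heavy components take values in $\mathtt g^*$ and $\mathtt b^*$. If we give Old Georgian a second suffix that stacks in the same way, there are $2^j$ values at length $O(j^2)$, and the grammar is no longer tame.

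For Yoruba, give $\mathtt v$ weight 2, $\mathtt n$ weight $-1$ and the other letters weight 0. Call a string *complete* if it has weight $-1$ and no proper prefix has negative weight. Noun phrases are complete, and no complete string is a proper prefix of another. So the grammar is unambiguous.

The noun phrase is heavy, as the patterns $\gamma_0=x_1$ and $\gamma_{i+1}=\langle\gamma_i,\mathtt n\rangle$ show. Both $\langle\langle\mathtt n,\mathtt n\rangle,\mathtt n\rangle$ and $\langle\mathtt n,\langle\mathtt n,\langle\mathtt n,\mathtt n\rangle\rangle\rangle$ have length 16. Applying $u'\mapsto\langle u,u'\rangle$ repeatedly, with either of them as $u$, gives $2^j$ noun phrases of length $35j+1$. The grammar is therefore not tame.

### 5.2 Learning model

An *exact learner* asks membership and equivalence queries about strings, and halts with a hypothesis equal to the target. Its time is measured in terms of $n$ and the length $m$ of the longest counterexample received. Hypotheses must be evaluable in polynomial time.

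The lower bounds hold for a weaker requirement. A *predictor* is a randomised algorithm that is given $n$ and $m$, labelled examples from an arbitrary distribution on strings of length at most $m$, and membership queries. With probability at least $2/3$ it must output a circuit with error at most $1/4$. Replacing equivalence queries by sampling turns an exact learner with $Q$ queries into a predictor with $O(Q^2)$ queries and examples (Angluin 1987).

### 5.3 Construction of hypothesis

Fix $p$ and $q$. The learner is given a *frame*: a grammar $U\in\mathbb M(p,q)$ whose language contains the target $L$. The frame may be highly ambiguous. All linear algebra is over the two-element field, and $f$ is the indicator function of $L$.

An *item* is a tuple $\mathbf v\in\mathcal L(U,A)$ tagged with $A$. Its *row* is the function $\gamma\mapsto f(\gamma[\mathbf v])$ on the contexts of $A$. Rows for different nonterminals lie in different summands of a direct sum.

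We say that $L$ *needs at most $d$ features* over $U$ if there is a set $C$ of items such that the rows of $C$ span a space of dimension at most $d$, and every string of $L$ has a derivation with all its items in $C$. The learner knows neither $C$ nor $d$.

**Lemma 3** *If $L$ needs at most $d$ features over $U$, and $R$ has $n$ states, then $L\cap R$ needs at most $dn^{2p}$.*

*Proof* For tuples of states $\mathbf s,\mathbf s'$, let $r_{\mathbf s,\mathbf s'}(\gamma)$ be 1 if $R$ accepts $\gamma$ when it is required to reach each $x_i$ in state $s_i$ and resumes from state $s'_i$. Otherwise let it be 0. For fixed $\mathbf v$, the indicator of $\gamma[\mathbf v]\in R$ is the sum of those $r_{\mathbf s,\mathbf s'}(\gamma)$ for which each $v_i$ leads from $s_i$ to $s_i'$. Keep the same set $C$. Its new rows lie in the span of the pointwise products of these functions with a basis for the old rows. □

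The learner keeps a finite set $K$ of items and a finite set $F$ of contexts, each tagged with a nonterminal. The context $x_1$ of $S$ is always in $F$. Let $K^+$ consist of $K$ and all results of applying one rule to members of $K$.

We extend $f$, contexts and rules multilinearly to formal sums of items. For two sums belonging to $A$, write $y\equiv y'$ if $f(\gamma[y])=f(\gamma[y'])$ for every context $\gamma\in F$ of $A$. The hypothesis $\mathcal H(K,F)$ stores these values for the items in $K^+$, so that it can decide $\equiv$ on their sums without further queries.

The *items of a string $w$* are those whose components are all substrings of $w$. There are at most $\|U\|(|w|+1)^{2p}$ of them, and they can be computed bottom-up. On input $w$, the hypothesis labels some of them by repeating the following step, with all choices made in a fixed order.

> Find an unlabelled item $\mathbf v=\rho(\mathbf v_1,\dots,\mathbf v_l)$ of $w$ whose children have labels $h(\mathbf v_j)$, and a sum $y$ of items in $K$ with $y\equiv\rho(h(\mathbf v_1),\dots,h(\mathbf v_l))$. Set $h(\mathbf v)=y$.

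Finding $y$ amounts to solving a linear system. When no step applies, the hypothesis accepts if the item $w$ of $S$ is labelled and $f(h(w))=1$.

A *conflict* in $w$ consists of an item $\mathbf v=\rho(\mathbf v_1,\dots,\mathbf v_l)$ of $w$ with labelled children and a context $\gamma$ of its nonterminal such that
$$f(\gamma[\mathbf v])\ne f(\gamma[\rho(h(\mathbf v_1),\dots,h(\mathbf v_l))]).$$

**Lemma 4** *From a conflict one can find, in polynomial time with membership queries, a context that separates two $\equiv$-equivalent sums of items in $K^+$. Its length exceeds $|\gamma|$ by at most a polynomial in $\|U\|$, $|w|$ and the length of the longest item in $K$.*

*Proof* Replace $\mathbf v_1,\dots,\mathbf v_l$ by their labels one at a time. The value changes at some step $j$. Expand the sums already substituted. One of the resulting terms gives a context $\gamma'$ with $f(\gamma'[\mathbf v_j])\ne f(\gamma'[h(\mathbf v_j)])$.

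When $\mathbf v_j$ was labelled, we had $h(\mathbf v_j)\equiv z$, where $z$ is the result of applying a rule to the labels of its children. If $\gamma'$ separates $h(\mathbf v_j)$ from $z$, we are done. Otherwise we have a conflict at $\mathbf v_j$, and we repeat.

Each further repetition moves to an item labelled earlier, and a conflict is impossible when $l=0$. So the number of repetitions is at most the number of items of $w$. Each adds one rule and fewer than $q$ items to the context. □

### 5.4 Learning algorithm

**Algorithm 1**

```
K := ∅;  F := {x₁};
while the equivalence query on H(K,F) returns a counterexample w do
    if w has a conflict whose context is in F then
        add to F the context given by Lemma 4;
    else
        add all items of w to K;
output H(K,F)
```

**Lemma 5** *If $L$ needs at most $d$ features over $U$, then Algorithm 1 learns it exactly in time polynomial in $\|U\|$, $d$ and $m$. The degree depends only on $p$ and $q$.*

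*Proof* Suppose the second branch is taken. Then $h(\mathbf v)\equiv\mathbf v$ for every labelled item. If the item $w$ of $S$ were labelled, the hypothesis would be correct on $w$. So the hypothesis rejects $w$, and $w\in L$.

Take a derivation of $w$ within $C$, and a lowest unlabelled item $\mathbf v$ in it. There is no conflict at $\mathbf v$ with a context in $F$, and no labelling step applies. Hence no sum of items in $K$ is equivalent to $\mathbf v$. Adding $\mathbf v$ therefore enlarges the span of the rows of $K\cap C$.

Thus the second branch is taken at most $d$ times, and $K^+$ has polynomial size. Each context added in the first branch is linearly independent of its predecessors as a function on $K^+$. It remains so as $K^+$ grows, so the final size of $K^+$ bounds the number of these additions. By Lemma 4, all contexts have polynomial length. □

## 6 Hardness of copying

### 6.1 Templates

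Let $\pi$ be a construction with $N$ positions. A *$\pi$-template* is a set $J$ of strings of one length, together with $N$ disjoint nonempty intervals of equal length, its *slots*, numbered from left to right. In every string of $J$, slots corresponding to the same variable must have the same content. A string $u$ is *diagonal* if some member of $J$ has $u$ in every slot.

Below, constants hidden in $O(\cdot)$ may depend on everything except $k$.

**Lemma 6** *Let $\pi$ be maximal in an open language $B$. For every $k\ge1$ there is a DFA $E_k$ with $O(k)$ states such that $B\cap E_k=L_\pi\cap E_k$ is a $\pi$-template of length $O(k)$. The slots of different variables range independently over $\{0,1\}^k$.*

*Proof* Give the variables distinct binary tags of equal length. Let $E_k$ require the separators of $\pi$, and require that word $j$ consist of the tag of $y_j$ followed by a slot of $k$ bits. The construction determined by a sentence in $B\cap E_k$ refines $\pi$, because of the tags. By maximality it equals $\pi$. □

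**Lemma 7** *Suppose that $G$ has dimension $p$ and is not tame. Let $\pi$ have only one variable, and let $c$ be a constant. For infinitely many $k$, some finite-state restriction of $G$ of size $O(k^p)$ is a $\pi$-template of length $O(k)$ with at least $k^c$ diagonal strings.*

*Proof* Let component $i$ of $A$ violate tameness. Fix a context $\gamma$ of $A$ with at least $N$ occurrences of $x_i$, together with a derivation of this context. Tuples of length at most $k$ have at most $(k+1)^p$ vectors of component lengths. So for infinitely many $k$, a single vector accounts for at least $k^c$ values of $v_i$.

Let $J$ consist of the strings $\gamma[\mathbf v]$, where $\mathbf v\in\mathcal L(G,A)$ has that vector. Take $N$ occurrences of $x_i$ as slots. A tree automaton defines $J$ by recording the component lengths up to $k$, and recording which parts of the fixed derivation of $\gamma$ the current subtree matches. □

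In both lemmas, membership in the template is decided by circuits of size polynomial in $k$.

### 6.2 Size of grammars

**Lemma 8** *Suppose $\pi$ has a $t$-web with $t>4p(q+1)$, and $U\in\mathbb M(p,q)$ generates a $\pi$-template $J$ of length $m$. Then $J$ is a union of at most $\|U\|((m+1)^{2p}+N)$ classes, in each of which some slot has constant content.*

*Proof* Divide $[m]$ into $N$ consecutive zones, each containing one slot. A derivation node covers at most $p$ intervals. Say that it *cuts* a zone if the zone contains the first or last letter of one of them. Every uncut zone lies wholly inside or wholly outside the node, and consecutive uncut zones lie on the same side. Fix a derivation for each string of $J$.

Suppose first that some node has a slot inside it and another slot of the same variable outside it. Classify the string by the nonterminal and intervals of that node. Exchanging the subtrees of two strings in one class gives a string of $J$. That string takes the inside slot from one and the outside slot from the other. So the slot is constant on the class.

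Suppose there is no such node. Then, at every node, uncut zones that are adjacent in the graph of $\pi$ lie on the same side. A node cuts at most $2p$ zones, and these meet at most $4p$ sets of the web. The remaining sets are connected and meet pairwise, so they are all inside or all outside. Call the node *large* in the first case.

The root is large, so some large node has no large child. As $t>4p(q+1)$, some set of the web is cut neither by this node nor by its children. Its slots lie inside the node and outside the children. Each of them is therefore spelled by consecutive terminal letters of one rule, which leaves at most $\|U\|$ possible contents. Classify the string by one such slot and its content. □

### 6.3 Prediction

**Assumption** There are a constant $D$ and functions $g_k:\{0,1\}^k\to\{0,1\}^{k^2}$, with each output bit depending on $D$ input bits, whose output on a random seed cannot be distinguished from uniform by polynomial-size circuits with non-negligible advantage.

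This is the usual assumption of a local pseudorandom generator with polynomial stretch (Ishai et al. 2008). Any stretch $k^{1+\varepsilon}$ gives $k^2$ by composition. Some assumption is needed: if P = NP, one can efficiently find a restriction of a fixed PMCFG that is consistent with a sample, and hence predict.

**Lemma 9** *Fix $c$, and let $t=cD^c$. Under the Assumption there are functions $\Phi_s:\mathbb Z_k^c\to\{0,1\}$, for $s\in\{0,1\}^k$, such that:*

1. *for random $s$, the whole table of $\Phi_s$ is indistinguishable from uniform by circuits of size polynomial in $k$;*
2. *for each $s$, an automaton over $\mathbb Z_k$ with $O(k)$ states computes $\Phi_s(i_1,\dots,i_c)$ from the $t$ symbols $(i_1\cdots i_c)^{D^c}$.*

*Proof* We use the tree construction of Goldreich et al. (1986). Split the output of $g_k$ into $k$ blocks $g^0,\dots,g^{k-1}$ of $k$ bits. Let $\Phi_s(i_1,\dots,i_c)$ be the first bit of $g^{i_1}(\cdots g^{i_c}(s)\cdots)$. Computing the table uses $g_k$ polynomially many times. Replacing these outputs by uniform strings one at a time, starting from the root, proves the first claim.

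The value of $\Phi_s$ is given by a $D$-ary formula of depth $c$ in the bits of $s$. The automaton devotes one reading of $i_1\cdots i_c$ to each branch $(a_1,\dots,a_c)\in[D]^c$ of this formula. It starts with a pointer $j=1$. On reading $i_h$, it records the truth table of the gate that computes bit $j$ of $g^{i_h}$, and moves $j$ to input $a_h$ of that gate. At the end of the reading it records $s_j$.

The records determine the value of the formula and occupy a constant number of bits. The pointer takes $k$ values. □

**Lemma 10** *Make the Assumption, and suppose $\pi$ has a $t$-web with $t=cD^c$. For infinitely many $k$, let $J_k$ be a $\pi$-template of length $O(k)$, with polynomial-size membership circuits and at least $k^c$ diagonal strings. Then the languages $J_k\cap R$, where $R$ has $O(k^6)$ states, have no predictor that runs in time polynomial in $k$ and uses $o(k^c)$ queries and examples.*

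*Proof* For $h\in[c]$, hash the content $u$ of a slot to
$$\eta_h(u)=\sum_j\tau_h(j,u_j)\bmod k,$$
where $u_j$ is its $j$th letter. If the tables $\tau_h$ are random, two distinct contents agree on all $c$ hashes with probability $k^{-c}$. Among $k^c$ diagonal strings, the expected number of colliding pairs is less than $k^c/2$.

We can therefore fix tables for which these strings give a set $I\subseteq\mathbb Z_k^c$ of at least $k^c/2$ hash vectors. For each $\mathbf i\in I$, choose $w_{\mathbf i}\in J_k$ whose slots all contain one string with hash vector $\mathbf i$. The example distribution is uniform on these strings.

Give $a\in[t]$ the colour $h\in[c]$ with $h\equiv a\pmod c$. Let $Y_h$ be the union of the sets $X_a$ of colour $h$. Each $Y_h$ is connected, and each position belongs to at most two of them. The automaton $R_s$ counts letters to locate the slots, and acts as follows.

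- In slot $j$ it computes $\eta_h$ for each $h$ with $j\in Y_h$.
- If also $j-1\in Y_h$, it compares this with the hash of the previous slot, and rejects if they differ.
- In slot $z_a$ it passes the hash for the colour of $a$ to the automaton of Lemma 9. It finally returns that automaton's answer.

It stores a letter count, at most four hashes and a state of the inner automaton. So it has $O(k^6)$ states, with an exponent independent of $c$.

Suppose $w\in J_k$ passes the comparisons. Then $\eta_h$ agrees across every edge within $Y_h$. Consecutive positions have been compared, and positions of the same variable have equal contents. Thus $\eta_h$ has a single value $i_h$ on $Y_h$, and $R_s$ accepts $w$ exactly when $\Phi_s(i_1,\dots,i_c)=1$.

The comparisons do not depend on $s$. Hence every membership query to $J_k\cap R_s$ can be answered from at most one entry of the table of $\Phi_s$. The same holds for examples, since $w_{\mathbf i}$ has label $\Phi_s(\mathbf i)$.

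Given an arbitrary table, simulate the supposed predictor in this way, within its bounds on time and queries. Accept if its hypothesis agrees with the table on at least three quarters of the $w_{\mathbf i}$. For the table of $\Phi_s$, this happens with probability at least $2/3$.

For a uniform table, only $o(|I|)$ entries are consulted before the hypothesis is produced. The others remain independent and uniform, so the acceptance probability tends to 0. The test has polynomial-size circuits, contrary to Lemma 9. □

## 7 The boundary

In the following results, the Assumption is used only to deduce the other conditions from learnability. All other implications are unconditional.

**Theorem 1** *For every open language $B$, the following are equivalent.*

- (a) *The maximal constructions of $B$ have bounded dimension.*
- (b) *There are $p,q$ such that every $B_N$ has a grammar in $\mathbb M(p,q)$.*
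- (c) *There is $e$ such that, for every $N$, the regular restrictions of $B_N$ are exactly learnable in time $O((n+m)^e)$.*
- (d) *There is $e$ such that, for every $N$, they have a polynomial-time predictor that uses $O((n+m)^e)$ queries and examples.*

*The hidden constants may depend on $N$.*

*Proof* (a)⇒(b). For a sequence of $N$ separators, define a frame $U\in\mathbb M(p,2)$ as follows.

- For each nonempty $Z\subseteq[N]$ with at most $p$ blocks, a nonterminal $P_Z$ has one component for each block. The start symbol is $P_{[N]}$.
- Whenever $Z$ is the disjoint union of two such sets $Z_1,Z_2$, a rule forms $P_Z$ from $P_{Z_1}$ and $P_{Z_2}$ by concatenating blocks in order.
- When $|Z|\le p$, a nonterminal $W_Z$ derives the tuples $(w\theta_j)_{j\in Z}$. It starts with the separators, and repeatedly prefixes the same bit to all components. One more rule forms $P_Z$ from $W_Z$.

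If $\pi$ has dimension at most $p$, its bracketing selects a subgrammar $U_\pi$ that generates $L_\pi$. This has a nonterminal $P_Z$ for each node and a nonterminal $W_Z$ for each leaf. The language $B_N$ is a finite union of such languages.

(b)⇒(c). Use the grammar of $B_N$ as the frame. For the target $B_N$, every row is constantly 1, so one feature per nonterminal suffices. Apply Lemmas 3 and 5. The implication (c)⇒(d) was noted in Sect. 5.2.

Now suppose (a) fails. By Lemma 2, there are maximal constructions with $t$-webs for every $t$.

If (b) held, take $t>4p(q+1)$. The templates of Lemma 6 would have grammars in $\mathbb M(p,q)$ of size polynomial in $k$. Lemma 8 would cover them by polynomially many classes. But each class contains at most a fraction $2^{-k}$ of the template, a contradiction.

If (d) held, take $c>7e$ and $t=cD^c$. The languages $B_N\cap E_k\cap R$ of Lemmas 6 and 10 are regular restrictions of size $O(k^7)$. They would be predicted with $O(k^{7e})=o(k^c)$ queries and examples, contrary to Lemma 10. □

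An arbitrary open language may have any set of sentence lengths, which is why Theorem 1 treats each $B_N$ separately. When there is a grammar, we obtain a statement about the whole language.

Say that a PMCFG has an *open lexicon* if it satisfies two conditions. It has a nonterminal $W$ whose rules are $W(\lambda)\mathrel{:-}$ and $W(ax_1)\mathrel{:-}W(x_1)$ for $a\in\{0,1\}$. In every derivation, replacing the maximal $W$-subtrees by distinct variables yields a construction. Thus each word of a sentence is a copy of one freely chosen lexical item.

**Theorem 2** *For a PMCFG $G$ with an open lexicon, the following are equivalent.*

- (a) *$\mathcal L(G)$ is generated by an MCFG.*
- (b) *The regular restrictions of $\mathcal L(G)$ are exactly learnable in polynomial time.*
- (c) *They have a polynomial-time predictor.*

*Proof* For (a)⇒(b), use the MCFG as the frame, as above. Also (b) implies (c).

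Assume (c). The language $B=\mathcal L(G)$ is a union of languages of constructions, so it is open. It satisfies condition (d) of Theorem 1, because a DFA can count to $N$. Hence there is $b$ such that no variable occurs more than $b$ times in a maximal construction.

Every maximal construction $\pi$ comes from a derivation. Indeed, substitute distinct words for its variables. A derivation of that sentence yields a construction that refines $\pi$, and so equals $\pi$.

In this derivation, mark the components outside the $W$-subtrees that contain no lexical item. They are substrings of $\pi$ without variables, so they lie in $H=\Theta\cup\{\lambda\}$. Every other component contains a lexical item or is part of one, and so occurs at most $b$ times. This is a $(b,H)$-marking, whatever words are chosen. Lemma 1 gives $B=\mathcal L(G_H)$. □

Without an open lexicon, some unbounded copying is harmless.

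**Theorem 3** *For an unambiguous PMCFG $G$, the following are equivalent. Here $L$ ranges over the finite-state restrictions of $G$, and $n$ is the size of $L$.*

- (a) *$G$ is tame.*
- (b) *There are $p,q$ such that the languages $L\cap\Sigma^{\le m}$ have grammars in $\mathbb M(p,q)$ of size polynomial in $n$ and $m$.*
- (c) *Given $m$, the languages $L\cap\Sigma^{\le m}$ are exactly learnable in time polynomial in $n$ and $m$.*
- (d) *The languages $L$ have a polynomial-time predictor.*

*Proof* Assume (a). Let $b$ bound the number of occurrences of non-heavy components in contexts. Let $H$ contain the values of heavy components in derivable tuples of length at most $m$.

Composing contexts shows that a heavy component is built only from letters and heavy components. Also, a child tuple is never longer than its parent. We can therefore compute $H$ bottom-up, retaining of each tuple only its heavy components and its vector of lengths. By tameness this takes polynomial time.

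Marking the heavy components of non-root nodes gives a $(b,H)$-marking of every derivation of a sentence of length at most $m$. Taking the product of $G_H$ with $T$, and with a DFA for $R\cap\Sigma^{\le m}$, proves (b).

For (c), use $G_H$ as the frame. Let $L_0$ consist of its sentences whose unique $G$-derivation is accepted by $T$. Choose a derivation of each item and each context. Inserting the former into the latter gives the unique $G$-derivation of the resulting sentence. So the row of an item for $L_0$ depends only on the state that $T$ reaches on its derivation.

There are thus at most $n$ rows per nonterminal. Apply Lemma 3 to $R\cap\Sigma^{\le m}$, and then Lemma 5. As before, (c) implies (d).

Finally, suppose $G$ is not tame. A construction with one variable and $t^2$ positions has a complete graph, and hence a $t$-web. Lemma 7 supplies templates whose sizes as restrictions are polynomial in $k$, with degree independent of $c$ and $t$.

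If (b) held, Lemma 8 would bound the number of their diagonal strings by a polynomial of degree independent of $c$, since all slots are equal. If (d) held, the predictor would use $o(k^c)$ queries and examples on the languages of Lemma 10, for large enough $c$. Both are impossible. □

The learner has so far been told the background. For constructions it can also discover it.

**Corollary 1** *Let $\mathcal P$ be any set of constructions. The languages $L_\pi\cap R$, with both $\pi\in\mathcal P$ and $R$ unknown, are exactly learnable in time polynomial in $|\pi|$, $n$ and $m$ if and only if $\mathcal P$ has bounded dimension.*

*Proof* Suppose the dimension is at most $p$. A counterexample to the empty hypothesis reveals the separators, so the learner can build the frame $U$ from the proof of Theorem 1. Let $C$ consist of the items of the unknown subgrammar $U_\pi$.

Each item in $C$ fills all the positions of its variables consistently. Whether it gives a sentence of $L_\pi$ in a context of $U$ therefore depends only on that context. So $L_\pi$ needs at most $3N$ features, and Lemmas 3 and 5 apply.

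Conversely, if the dimension is unbounded, apply Lemmas 2, 6 and 10 with $B=L_\pi$, as in Theorem 1. □

**Corollary 2** *The regular restrictions of the scrambling language have no polynomial-time predictor. Neither do those of the Yoruba fragment.*

*Proof* For scrambling, apply Lemmas 2, 6 and 10 to the constructions of Sect. 5.1.

For Yoruba, let $J_k$ consist of the strings $\gamma_i[u]\mathtt f$, where $u$ is a noun phrase of length $k=35j+1$. This is a template with $2^i$ equal slots and at least $2^j$ diagonal strings. By Lemma 10, it suffices to show that $J_k$ is a regular restriction of size $O(k^2)$.

A DFA of that size can check that its input is $\gamma_i\mathtt f$ with each variable occurrence replaced by some complete string of length $k$. Filling any $\gamma_h$ with complete strings gives a complete string. Moreover, if $u$ is complete and $\mathtt v\,u\,\mathtt{tnr}\,u'$ is a noun phrase, then prefix-freeness forces $u$ to be a noun phrase and $u'=u$. By induction on $i$, the Yoruba sentences accepted by this DFA are exactly those in $J_k$. □

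## 8 Discussion and conclusion

### 8.1 Related work

Algorithm 1 combines two known ideas. Linear dependence between rows is the basis of learning multiplicity automata on strings and trees (Beimel et al. 2000; Habrard and Oncina 2006). Taking all substrings of a counterexample as candidate constituents, and tracing an error down a derivation, comes from the congruential learners of Clark (2010) and Yoshinaka and Clark (2012). Lemma 1 is a variant of the usual elimination of finite copying (see Engelfriet et al. 1980). Kuriyama (2026) studies finite-state information in the learning of MCFGs from positive data. These learning results give sufficient conditions or bounds for particular classes. We know of no earlier result that makes mild context-sensitivity necessary for efficient learning.

Repeating an input so that a DFA can perform a hard computation goes back to Pitt and Warmuth (1990) and Kearns and Valiant (1994). Those reductions do not survive membership queries. The closest earlier result is that of Angluin and Kharitonov (1995), who prove cryptographic hardness with such queries for intersections of DFAs. It can be applied when polynomially many copies of an arbitrary string are available. Lemma 10 needs only a constant number of copies for each exponent, or just pairwise dependencies, and this is what makes the classifications exact. Local generators have been used to prove hardness of learning by Daniely and Vardi (2021), and for regular expressions by Attias et al. (2025).

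Treewidth is known to govern the cost of parsing and pattern matching (Gildea 2011; Reidenbach and Schmid 2014). Our use of grid minors follows the style of Grohe (2007). In Corollary 1, however, every target can be recognised in linear time, so the obstacle belongs to learning alone. That scrambling exceeds the derivational capacity of MCFGs is due to Becker et al. (1992).

### 8.2 Conclusion

Finite-state constraints can be learned over every MCFG and, up to any given sentence length, over the Old Georgian and Chinese fragments. Under the Assumption they cannot be learned over the Yoruba fragment, although it lies in the class of Clark and Yoshinaka (2014). Consequently, no feature calculus for that whole class is efficiently learnable if it can express DFA constraints with polynomial overhead. This is consistent with their theorem, which bounds update time.

These are worst-case statements about classes of languages, and they do not suggest that Yoruba is hard for children. They say that a learnable class cannot freely combine rich copying with constraints that treat different copies differently. Calculi that lack this freedom are not excluded.

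Two questions remain. We have not shown that tameness is decidable. We also know that the exponent of learning must grow with the dimension, but we have not determined its exact rate of growth.
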